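# How often is a kernel regression estimate of pure noise monotone? A parity effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the responses are independent centred noise and that the design is uniform near $[0,1]$. We study the probability, given the design, that the Mack–Müller estimator with bandwidth $h=n^{-\tau}$, $0<\tau<1/2$, is nondecreasing on $[0,1]$. The kernel is even, supported and smooth on $[-1,1]$, and has zeros of order $m$ at $\pm1$. For errors with an exponential moment the probability is $\exp\{-(\Gamma+o(1))h^{-1-1/m}\}$, where $\Gamma$ does not depend on the error law. Given monotonicity, the rescaled estimate converges to a symmetric beta quantile function, that of the semicircle law when $m=1$. For heavier tails the parity of $m$ matters. If $m$ is odd, both conclusions hold whenever the errors have a stretched exponential moment of any order. If $m$ is even, some such errors change the power of $h$.

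*Key words and phrases*: one-sided maximal deviation, monotonicity, persistence, moderate deviations, heavy tails.

## 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be a random sample with regression function $r$. The estimator of Mack and Müller (1989) is

$$\hat r_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)\frac{Y_i}{\hat f_n(X_i)},$$

where $\hat f_n$ is a pilot estimate of the design density. Diack (1999) gives a Gumbel law for the one-sided maximal deviation of $\hat r_n'$ and bases a monotonicity test on it. That law concerns values far above zero. We ask about zero itself: when there is no signal, how likely is the estimated curve to be monotone, and what does it then look like?

The critical bandwidth test of Bowman, Jones and Gijbels (1998) is built on this kind of event, and Pinelis (2020) studies which smoothers preserve monotone data. The closest quantitative work concerns persistence of stationary Gaussian processes. The Gaussian approximation of $\hat r_n'$ lives on an interval of length $T=1/h$. Its spectral density $\lambda^2|\hat K(\lambda)|^2$ vanishes at the origin.

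For such processes Feldheim, Feldheim and Nitzan (2021) prove that the log-probability of staying positive is at most $-cT\log T$. Their Corollary 5 improves this to $-cT^{1+1/\alpha}\log T$ if the density is at least $|\lambda|^{-\alpha}$ at infinity. The real zeros of $\hat K$ violate that hypothesis, and the formal choice $\alpha=2m$ gives a smaller power than the true one. The sharp results of Feldheim, Feldheim and Mukherjee (2021) and of Feldheim, Feldheim and Muirhead (2026) concern spectra that are positive or singular at the origin.

We work with the estimator and non-Gaussian data, and the main question is how far the Gaussian answer extends. For a sum of $n$ variables with tails $\exp(-|y|^\beta)$, $\beta<1$, deviations of probability $e^{-N}$ are Gaussian only when $N\ll n^{\beta/(2-\beta)}$ (see Eichelsbacher and Löwe 2003). Beyond this zone large observations take over. We show that the zone is no obstacle to our asymptotics when the kernel vanishes to odd order at its endpoints. When the order is even, large observations placed on a lattice can take over.

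Section 2 states the results, Section 3 reads them in terms of tests, and Section 4 contains the proofs.

## 2 The probability of a monotone estimate

**Assumption on the kernel.**

(B1) $K$ is even, vanishes outside $[-1,1]$, is $C^\infty$ on $[-1,1]$ and has integral 1. Its zeros at $\pm1$ have exact order $m\ge1$. We put $J=K^{(m)}(-1+)$.

**Assumption on the design and the bandwidths.**

(B2) The density of $X_1$ equals a constant $f>0$ on an open interval containing $[0,1]$. We take $h=n^{-\tau}$ with $0<\tau<1/2$. The pilot has kernel $K$ and bandwidth $n^{-\tau'}$ with $0<\tau'<1$.

**Assumptions on the responses.**

(B3) The $Y_i$ are i.i.d. and independent of the design, with mean 0 and variance $\sigma^2\in(0,\infty)$.

(B4) $\mathbb E\exp(c|Y_1|^\beta)<\infty$ for some $c>0$ and $\beta\in(0,1]$.

**The constant.** Put

$$\theta=1+\frac1m,\qquad\gamma=m-\frac12,\qquad q=\frac1{\gamma+1},\qquad\varsigma=(-1)^{m+1}.$$

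For a bounded function $y$ and a process $Z$ on a finite union of intervals, define

$$e(y)=1\{y\ge0\text{ a.e.}\}\exp\Big(-\int y\Big),\qquad F(Z)=-\log\sup_\zeta\mathbb E\,e(Z+\zeta).$$

The supremum is over bounded measurable nonrandom functions.

Let $B_0,B_1,\dots$ be independent $(m-1)$-fold integrated Brownian motions. Let $Z_{L,R}$ be the process $B_j(s)+\varsigma B_{j-1}(s)$ on $\{1,\dots,L\}\times[0,R]$. Set

$$a=|J|^q\sup_{L\ge1,\,R>0}\frac{F(Z_{L,R})}{(L+1)R}.\tag1$$

We shall see that $0<a<\infty$. Finally, define $A>0$ and $\Gamma$ by

$$A^{2m}=\frac{(2a)^{m+1/2}}{(2m+1)\int_{-1}^1(1-y^2)^{\gamma}dy},\qquad\Gamma=\frac{mA^2}{2(m+1)}.$$

Thus $\Gamma$ is $|J|^{1/m}$ times a constant depending only on $m$. Let $Q$ be the quantile function of the density proportional to $(1-y^2)^{\gamma}$ on $[-1,1]$.

**Limit theorems.** Let $\mathcal M_n$ be the event that $\hat r_n$ is nondecreasing on $[0,1]$, and let $\mathbb P_X$ be probability given the design. The statements hold for almost every design sequence.

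**Theorem 1.** *Assume (B1)–(B3).*

*(i) We have $\liminf h^\theta\log\mathbb P_X(\mathcal M_n)\ge-\Gamma$.*

*(ii) Assume also (B4), and that either $m$ is odd or $\beta>2\tau\theta/(1+\tau\theta)$. Then*

$$h^\theta\log\mathbb P_X(\mathcal M_n)\to-\Gamma,\tag2$$

*and for every $\epsilon\in(0,1/2)$,*

$$\mathbb P_X\Big(\sup_{\epsilon\le x\le1-\epsilon}\big|\sigma^{-1}(nfh^\theta)^{1/2}\hat r_n(x)-AQ(x)\big|>\epsilon\ \Big|\ \mathcal M_n\Big)\to0.$$

The inequality for $\beta$ describes the classical zone with $N=h^{-\theta}$. It always holds for $\beta=1$. For even $m$ it cannot simply be dropped.

**Theorem 2.** *Assume (B1)–(B3) with $m$ even. Suppose that $Y_1$ has a density bounded below by $c\exp(-|y|^\beta)$, where $c>0$ and $0<\beta\le1$. Then for large $n$,*

$$-\log\mathbb P_X(\mathcal M_n)\le Cn^\beta h^{-1-1/(m+1)}.$$

For $\beta<\tau/\{m(m+1)\}$ this is a smaller power of $n$ than $h^{-\theta}$. Taking the density proportional to $\exp(-|y|^\beta)$ gives the following.

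**Corollary 3.** *Under (B1) and (B2), relation (2) holds for every error law satisfying (B3) and (B4) if and only if $m$ is odd.*

We do not evaluate (1) in closed form. Polynomial tails for odd $m$, and the exact threshold in $\beta$ for even $m$, remain open.

## 3 Application to monotonicity tests

When $r=0$, Diack's one-sided deviation $\widetilde M_{n,1}$ is nonpositive exactly when $\hat r_n$ is nonincreasing. Our assumptions are unchanged under $Y\mapsto-Y$. So under the hypotheses of Theorem 1(ii),

$$\log\mathbb P_X(\widetilde M_{n,1}\le0)\sim-\Gamma h^{-\theta}.$$

This is also the logarithmic size of the informal test that declares a trend whenever the smoothed curve is monotone.

| Kernel | $m$ | Order of $-\log\mathbb P_X(\mathcal M_n)$, normal errors | Same for all laws satisfying (B3), (B4)? |
|---|---|---|---|
| Epanechnikov | 1 | $h^{-2}$ | yes |
| biweight | 2 | $h^{-3/2}$ | no |
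| triweight | 3 | $h^{-4/3}$ | yes |

With the biweight kernel and Student errors of finite variance, Theorem 2 bounds this quantity by $h^{-4/3-o(1)}$.

In the setting of Theorem 1(ii), a spurious trend has a definite shape. Its amplitude exceeds the usual noise level $(nh)^{-1/2}$ by a factor of order $h^{-1/(2m)}$. For the Epanechnikov kernel its values follow the semicircle law.

## 4 Proofs

By Bernstein's inequality and the Borel–Cantelli lemma, almost every design sequence has two properties on a fixed neighbourhood of $[0,1]$:

- $\hat f_n\to f$ uniformly;
- every interval $I$ contains $nf|I|+O(\sqrt{n|I|\log n}+\log n)$ design points.

Fix such a sequence and write $\mathbb P$ for $\mathbb P_X$. Put

$$T=1/h,\qquad H=T^{1/m},\qquad N=TH=H^{m+1}=h^{-\theta},\qquad\rho=(nf/N)^{1/2}.$$

All four grow like positive powers of $n$. Define

$$s_i=NX_i,\qquad\xi_i=\frac{fY_i}{\sigma\rho\hat f_n(X_i)},\qquad\xi=\sum_i\xi_i\delta_{s_i},$$

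keeping only the $s_i\in[-2H,N+2H]$. Uniformly over subintervals of length at most 1,

$$\sum_{s_i\in I}\operatorname{Var}\xi_i=|I|+o(1).\tag3$$

Write $K_H=H^{-1}K(\cdot/H)$, $U=K_H*\xi$ and $V=NU'$. Then $U(Nx)=\rho\hat r_n(x)/\sigma$, and $\mathcal M_n=\{V\ge0\text{ a.e. on }[0,N]\}$. We use the same letters when $\xi$ is Gaussian white noise.

In the sense of distributions, $K^{(m+1)}=J(\delta_{-1}+\varsigma\delta_1)+G$, with $G$ of bounded variation and supported in $[-1,1]$. Hence

$$V^{(m)}=J\{\xi(\cdot+H)+\varsigma\,\xi(\cdot-H)\}+G_H*\xi,\qquad\|V\|_\infty\le C\|I^m\xi\|_\infty.\tag4$$

Here $I^m\xi$ is any $m$-fold primitive, and its norm is taken over the $H$-neighbourhood of the set considered.

We call $(j,j+1]$ a *cell*, $[(2j-1)H,(2j+1)H)$ *site* $j$, and $[(2j-2)H,2jH)$ *row* $j$. On row $j$, the process $V$ depends only on sites $j-1$ and $j$. In the local coordinate $s\in[0,2H)$,

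$$V=J\{S_j(s)+\varsigma S_{j-1}(s)\}+R_j(s),\qquad R_j^{(m)}=G_H*\xi,\tag5$$

where $S_j$ is the $m$-fold primitive of the noise in site $j$, started at its left end. We group the sites into *blocks* of $L+1$. Each block determines $V$ on $L$ *inner rows*. The other rows are *gaps*.

We use the following known results.

- Gaussian measures are log-concave (Borell 1974).
- Symmetric convex sets are positively correlated under centred Gaussian measures (Royen 2014).
- For $(l-1)$-fold integrated Brownian motion $B$ and all $R,\epsilon>0$,
$$-\log\mathbb P\Big(\sup_{[0,R]}|B|\le\epsilon\Big)\le C_lR\,\epsilon^{-1/(l-1/2)}\tag6$$
(Li and Linde 1999, together with scaling).
- Consider functions on $[0,2H]$ with $|y^{(m)}|\le\delta_1$ whose lower derivatives at 0 are bounded by $n^C$. Their $\delta$-entropy in the supremum norm is $O(H(\delta_1/\delta)^{1/m}+\log n)$ (Kolmogorov and Tikhomirov 1959).
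- Under the Lindeberg condition, partial sum processes converge in law to Brownian motion in the supremum norm (Prokhorov 1956).

On a domain $I$, the definition of $e$ gives

$$e(y+y')\ge e(y)e(y'),\qquad e(y)\le\exp(2\delta|I|)\,e(y'+\delta)\quad\text{if }\|y-y'\|_\infty\le\delta.\tag7$$

It also gives, for any positive bounded function $\epsilon$,

$$F(Z)\le2\int\epsilon-\log\mathbb P(|Z|\le\epsilon).\tag8$$

Now (6) and (8) show that $a<\infty$. Since $\int Z_{1,1}$ is a nondegenerate normal variable, $a>0$. Self-similarity gives

$$F(\lambda JZ_{L,R})=F(Z_{L,(\lambda|J|)^qR})\le a\lambda^q(L+1)R.\tag9$$

Put $\Phi_a(\mu)=\sup_{\lambda>0}(a\lambda^q-\lambda\mu)$, which is homogeneous of degree $-1/\gamma$ in $\mu>0$. Let

$$u_*=AQ,\qquad\psi_*=\{(A^2-u_*^2)/(2a)\}^{1/q}.$$

The choice of $A$ means that $u_*'=aq\psi_*^{q-1}$. Hence $\psi_*'=-u_*$, and the supremum defining $\Phi_a(u_*')$ is attained at $\psi_*$. Since $\psi_*(0)=\psi_*(1)=0$ and $\int Q^2=1/(2m+2)$,

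$$\int_0^1\{\tfrac12u_*^2+\Phi_a(u_*')\}=\int_0^1\{a\psi_*^q-\tfrac12\psi_*'^2\}=\tfrac12A^2-\int_0^1u_*^2=\Gamma.\tag{10}$$

### 4.1 Proof of Theorem 1(i)

**Two Gaussian inequalities.** The rotation used here is familiar from Schechtman, Schlumprecht and Zinn (1998). Part (b) is a weak form of the correlation inequality of Nakamura and Tsuji (2025).

**Lemma 4.** *Let $c,\eta>0$ with $c^2+\eta^2=1$.*

*(a) For centred jointly Gaussian bounded processes, $F(Z+Z')\le F(Z/c)+F(Z'/\eta)$.*

*(b) Let $\xi$ be centred Gaussian in a separable Banach space. Let $E_1,E_2$ be closed convex sets of positive probability with $\mathbb E(\xi\mid\xi\in E_i)=0$. Then*

$$\mathbb P(c\xi\in E_1,\ \eta\xi\in E_2)\ge\mathbb P(\xi\in E_1)\,\mathbb P(\xi\in E_2).$$

*Proof.* (a) Let $(\tilde Z,\tilde Z')$ be an independent copy. The processes $Z+(\eta/c)\tilde Z$ and $Z'-(c/\eta)\tilde Z'$ are independent and distributed as $Z/c$ and $Z'/\eta$. By (7), $F$ is subadditive over independent sums. By conditioning, adding an independent process cannot decrease $F$. These two facts give (a).

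(b) Let $\tilde\xi$ be an independent copy, and put

$$p(y)=\mathbb P(c\xi+\eta y\in E_1,\ \eta\xi-cy\in E_2).$$

This function is log-concave and upper semicontinuous. The variables $c\xi+\eta\tilde\xi$ and $\eta\xi-c\tilde\xi$ are independent copies of $\xi$. Hence $\pi=\mathbb Ep(\tilde\xi)$ is the right side of (b), and the law $\nu$ with density $p/\pi$ relative to that of $\tilde\xi$ has barycentre 0. Two applications of Jensen's inequality give $\log p(0)\ge\int\log p\,d\nu\ge\log\pi$. ∎

**A periodic block.** Wrap the white noise of one block around a circle, and let $V^\circ$ be the resulting stationary process. It has integral zero and agrees with $V$ on the inner rows.

**Lemma 5.** *For $\delta>0$, all sufficiently large $L$, and all $\mu,H>0$,*

$$-\log\mathbb P(V^\circ+\mu\ge0)\le2(L+1)H\,\Phi_{a+\delta}(\mu)+C_{L,\delta}.$$

*Proof.* Scaling reduces the claim to $H=1$. Put $\ell=2(L+1)$ and write $V^\circ=Z+Z'$, where $Z$ is the first term of (5) on the inner rows and is zero on the last row.

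Each $R_j$ is a polynomial with Gaussian coefficients plus $G'*I^{m+1}\xi$, and $G'$ is a finite measure. By (6) and Royen's inequality,

$$-\log\mathbb P(\|R_j\|_\infty\le\epsilon)=o(\epsilon^{-1/\gamma})\qquad(\epsilon\to0).$$

On the last row, (4) and (6) give the bound $C\epsilon^{-1/\gamma}$. Apply (8) with $|Z'|\le\lambda^{q-1}$ on the last row and $|Z'|\le\lambda^{q-1}/L$ elsewhere. This gives $F(\lambda Z')\le(C+o(1))\lambda^q$ as $\lambda\to\infty$, with $C$ independent of $L$.

Use Lemma 4(a) and (9), taking first $c$ close to 1 and then $L$ large. We get $F(\lambda V^\circ)\le(a+\delta)\ell\lambda^q$ for large $\lambda$.

By log-concavity, averaging $\zeta$ over rotations does not decrease $\mathbb P(V^\circ+\zeta\ge0)$. A similar averaging appears in Feldheim, Feldheim and Mukherjee (2021, Lemma 1.2). Since $\int V^\circ=0$, it follows that

$$F(\lambda V^\circ)=\inf_{\mu\ge0}\{\lambda\ell\mu-\log\mathbb P(V^\circ+\mu\ge0)\}.$$

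This is increasing in $\lambda$, so it is at most $(a+\delta)\ell\lambda^q+C_{L,\delta}$ for all $\lambda>0$. The function $-\log\mathbb P(V^\circ+\mu\ge0)$ is convex and decreasing in $\mu$, so Legendre inversion proves the claim. ∎

**The Gaussian lower bound.** The *path* of cell $j$ is $x\mapsto\xi((j,j+x])$, $0\le x\le1$. We consider the cells meeting $[-H,N+H]$.

**Lemma 6.** *Let $\xi$ be white noise and $\epsilon>0$. There are $\delta>0$ and a compact set $\mathcal C\subset C[0,1]$ such that, for large $n$,*

$$\mathbb P(V\ge\delta\text{ on }[0,N],\text{ all cell paths lie in }\mathcal C)\ge e^{-(\Gamma+3\epsilon)N}.$$

*Proof.* Let $u(x)=u_*(\delta_0+(1-2\delta_0)x)$, which is smooth near $[0,1]$. Let $\mu=c(u'-2\delta)$. By (10) we can choose $\delta_0,\delta$ small and $c<1$ close to 1 so that $\mu>0$ and

$$\int_0^1\{\tfrac12u^2+\Phi_{a+\delta}(\mu)\}<\Gamma+\epsilon.$$

Let $E_1$ be the event that $V_b^\circ+\mu(x_b)\ge0$ for every block $b$, where $Nx_b$ is the centre of the block. The blocks are independent, so Lemma 5 gives

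$$-\log\mathbb P(E_1)\le N\int_0^1\Phi_{a+\delta}(\mu)+o(N).$$

Given $E_1$, the mean noise on a block is rotation invariant. Its total mass is zero, because the total noise on the block is independent of $V_b^\circ$. Thus $E_1$ has barycentre 0.

Put $\eta=\sqrt{1-c^2}$. Let $E_2$ be the symmetric convex event on which

- $|V|\le\eta\min\mu$ on all gaps;
- $|\int u(s/N)\,\xi(ds)|\le\eta\sqrt N$;
- all cell paths lie in a closed ball of the Hölder space $C^{1/3}$.

By Royen's inequality, (4) and (6), we have $-\log\mathbb P(E_2)\le\epsilon N$ when $L$ and the ball are large.

Apply Lemma 4(b) and then add the drift $u(s/N)\,ds$ to the noise. The drift adds $u'(t/N)+o(1)$ to $V(t)$, which makes $V\ge\delta$. The cell paths stay in a fixed compact set. By the Cameron–Martin formula and the second constraint in $E_2$, the drift costs at most a factor $\exp\{-\frac N2\int u^2-o(N)\}$. ∎

**Passing to the data.** We steer the actual noise so that it follows a Gaussian one, cell by cell. Let $\Sigma_j$ be the actual cell paths. They are independent. By (3) and the Lindeberg condition, they converge in law to Wiener measure, uniformly in $j$.

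For $d\in\mathbb R^m$, let $\pi_d$ be the polynomial of degree below $2m$ whose derivatives of orders $0,\dots,m-1$ equal $d$ at 0 and vanish at 1. Put $v_d=\pi_d^{(m-1)}-\pi_d^{(m-1)}(0)$.

Fix a small $\delta_1>0$. Cover the compact set $\{w+v_d:w\in\mathcal C,\ \|d\|_\infty\le\delta_1\}$ by finitely many disjoint Wiener continuity sets of diameter at most $\delta_1$. For large $n$, the probability of each such set under the law of each $\Sigma_j$ is at least $e^{-\epsilon}$ times its Wiener measure.

Take independent Brownian paths $w_j$, and construct paths $\Sigma_j'$ from left to right, stopping if $w_j\notin\mathcal C$. Let $\Delta$ be the $m$-fold primitive of the difference between the constructed noise and the Gaussian noise. Let $d$ list its derivatives of orders below $m$ at $j$, so that $d=0$ initially. Draw $\Sigma_j'$ from the law of $\Sigma_j$ conditioned on the covering set that contains $w_j+v_d$. On this cell,

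$$\Delta=\pi_d+I^{m-1}(\Sigma_j'-w_j-v_d),$$

with the primitive started at the left end. So $\|d\|_\infty\le\delta_1$ at every step, and $\|\Delta\|_\infty\le C\delta_1$. By (4), the two versions of $V$ differ by less than $\delta$ if $\delta_1$ is small.

For small $\delta_1$, the law of $w_j+v_d$ on $\{w_j\in\mathcal C\}$ has Cameron–Martin density at most $e^\epsilon$. Given the past, the law of $\Sigma_j'$ on that event is therefore at most $e^{2\epsilon}$ times the law of $\Sigma_j$. Iterating, the law of the constructed noise on the event of no stopping is at most $e^{2\epsilon(N+o(N))}$ times the law of the actual noise.

Lemma 6 now gives $\mathbb P(\mathcal M_n)\ge e^{-(\Gamma+5\epsilon+o(1))N}$. This proves (i). ∎

### 4.2 Proof of Theorem 1(ii)

**Small errors.** Call a sequence of independent arrays $(\xi_i)$ *tame* if

- $\max_i|\xi_i|$ is surely $o(1)$;
- the left side of (3) is always at most $|I|+o(1)$;
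- (3) holds for intervals avoiding a set of $o(N)$ exceptional cells.

For uniformly bounded numbers $\vartheta_i$, tilting the law of $\xi_i$ by $e^{\vartheta_i\xi_i}$ multiplies its variance by $1+o(1)$. So tilting preserves tameness, and Taylor's formula gives

$$\log\mathbb Ee^{\sum\vartheta_i\xi_i}\le\sum\vartheta_i\mathbb E\xi_i+(\tfrac12+o(1))\sum\vartheta_i^2\operatorname{Var}\xi_i.\tag{11}$$

**Lemma 7.** *For a tame array and a continuous $\psi\ge0$ on $[0,1]$,*

$$\liminf N^{-1}F\big(\psi(\cdot/N)V|_{[0,N]}\big)\ge a\int_0^1\psi^q.$$

*Proof.* We may centre the array, since the means can be absorbed in $\zeta$. Fix $\epsilon>0$, and choose $L$ and $R_0$ that attain (1) up to $\epsilon$. Fix also $\lambda>0$ and one block.

First consider the leading term of (5) on the inner rows. Cut $[0,2H)$ into intervals of length $R=R_0(\lambda|J|)^{-q}$. Condition on the noise in the preceding intervals of all $L+1$ sites. On the next interval, the process is a known function plus a fresh term. If no exceptional cell is involved, the fresh term converges in law to $JZ_{L,R}$, uniformly over blocks and intervals.

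By (7), (9) and a coupling, this interval contributes a factor at most $\exp\{-F(Z_{L,R_0})+o(1)\}$, uniformly in the shift. Other intervals contribute at most 1. Hence $F$ of $\lambda$ times the leading term is at least

$$2(L+1)H\lambda^q(a-\epsilon)-o(H)-Cx,\tag{12}$$

where $x$ is the number of exceptional cells in the block.

Next consider $R_j$. Fix $\delta,\delta_1,C_0>0$. Take the partial sum process of $\xi/H$ on sites $j-1$ and $j$, and cut these sites into a large fixed number of equal pieces. By Bernstein's maximal inequality, its oscillation on every piece is at most $\delta_1$, except with probability $e^{-C_0H}$.

The partial sum process is then within $2\delta_1$ of one of a bounded number of step functions. Since $G$ has bounded variation, $R_j^{(m)}$ is within $C\delta_1$ of one of a bounded number of functions. The initial derivatives of $R_j$ are at most $n^C$. Take $\delta_1$ small and apply the entropy bound. Except with probability $e^{-C_0H}$, the function $R_j$ is within $\delta$ of one of $e^{\delta H}$ nonrandom functions.

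Sum over these functions for the $L$ inner rows, and use (7). Taking $C_0$ large and $\delta$ small, we obtain (12) for $F(\lambda V)$ on the inner rows, with $2\epsilon$ in place of $\epsilon$.

Finally, bound $\psi$ below by a step function with finitely many values and discard the gaps. The blocks are independent, so the bounds add. The exceptional cells contribute $o(N)$. ∎

**Large errors.** Call a sequence of events *negligible* if its probability is $O(e^{-CN})$ for every $C$. Let $\mathcal O=\{i:|Y_i|>\rho^{1/2}\}$. Write $\xi=\xi^0+\xi^1$, where $\xi^1$ collects the indices in $\mathcal O$, and split $U$ and $V$ in the same way.

By (B4), $\mathbb E\exp(\frac c2\sum_{\mathcal O}|Y_i|^\beta)$ is bounded. Outside a negligible event we therefore have $\sum_{\mathcal O}|Y_i|^\beta\le N\log n$. For some $\omega\in(0,1)$ and $\Lambda=H^\omega$, this implies

$$|\mathcal O|\le N\Lambda^{-4},\qquad\|\xi^1\|_{TV}\le C\rho^{-1}(N\log n)^{1/\beta}.\tag{13}$$

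Condition on $\mathcal O$ and the large responses, and suppose (13) holds. Then $\xi^0$ is tame, the exceptional cells being those that contain a large response. Moreover $\sum|\mathbb E\xi_i^0|=o(1)$.

Write $\langle g,U\rangle=\int_0^Ng(t/N)U(t)\,dt$. The next lemma is where parity enters.

**Lemma 8.** *Under the hypotheses of Theorem 1(ii), the event $\mathcal M_n\cap\{|\langle g,U^1\rangle|>\delta N\}$ is negligible for every $g\in C_c^\infty(0,1)$ and $\delta>0$.*

*Proof.* If $\beta>2\tau\theta/(1+\tau\theta)$, then (13) gives $\|\xi^1\|_{TV}=o(N)$, which suffices. So let $m$ be odd, and condition as above.

*Step 1: a local inequality.* Define the symmetric operators

$$\mathsf A\varphi=\tfrac12\{\varphi(\cdot+H)+\varphi(\cdot-H)\},\qquad\mathsf G\varphi=-(2J)^{-1}G_H*\varphi.$$

Since $\varsigma=1$, relation (4) reads $V^{(m)}=2J(\mathsf A-\mathsf G)\xi$. The point of odd $m$ is that $\mathsf A$ is an average and not a difference.

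By (13), we can fix an integer $k$ with $\Lambda^{-k}\|\xi^1\|_{TV}\le1/N$ for large $n$. Put $w=(k+1)H$, and let a bar denote the action of $\mathsf A^k$.

Call $t\in[w,N-w]$ *sparse* if $[t-w,t+w]$ contains at most $H\Lambda^{-2}$ atoms of $\xi^1$. The other points form a set of measure $O(N\Lambda^{-2})$.

For sparse $t$, repeat these atoms with period $H$, and mollify the indicator of their $2\Lambda$-neighbourhood at scale $\Lambda$. This gives an $H$-periodic function $\Theta$, with values in $[0,1]$, that equals 1 at the atoms. It satisfies $|\Theta^{(l)}|\le C\Lambda^{-l}$, and its support meets $O(H/\Lambda)$ cells per period.

The operator $\mathsf B\varphi=\mathsf G(\Theta\varphi)$ commutes with $\mathsf A$, and its norm on $L^\infty$ is at most $C/\Lambda$. Set

$$\varphi_t=K_H(t-\cdot),\qquad\chi_t=\Theta\sum_{l=0}^{k-1}\mathsf A^{k-1-l}\mathsf B^l\varphi_t,\qquad\kappa_t=(\mathsf A-\mathsf G)\chi_t.$$

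These functions are supported in $[t-w,t+w]$, and

$$|\chi_t^{(m)}|\le CH^{-1}\Lambda^{-m},\qquad|\kappa_t|\le CH^{-1}(\Theta+\Lambda^{-1}).$$

Where $\Theta=1$ the sum telescopes, so that $\kappa_t=\mathsf A^k\varphi_t-\mathsf B^k\varphi_t$. Hence $\int\kappa_t\,d\xi^1$ differs from $\bar U^1(t)$ by at most $1/N$ for large $n$.

On the other hand, $2J\int\kappa_t\,d\xi=-\int\chi_t^{(m)}V$. On $\mathcal M_n$ we have $V\ge0$, so the integral of $|V|$ is $N$ times an increment of $U$. Therefore, on $\mathcal M_n$ and for sparse $t$,

$$|\bar U^1(t)|\le CT\Lambda^{-m}\{U(t+w)-U(t-w)\}+|\nu(t)|+\frac1N,\qquad\nu(t)=\int\kappa_t\,d\xi^0.\tag{14}$$

Put $\nu(t)=0$ at the other points.

*Step 2: the noise terms.* Let $\eta(t)$ be any linear form in $\xi^0$ whose coefficients are $O(1/H)$ and vanish outside $(t-w,t+w)$. Values at points $2w$ apart are independent. Write $\int|\eta|$ as an average over progressions of step $2w$. Convexity of the log-Laplace transform and (11) give, for fixed $\lambda$,

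$$\log\mathbb E\exp\Big(\lambda\int|\eta|\Big)\le O(T)+C\lambda^2H\int\operatorname{Var}\eta(t)\,dt.$$

Here $T=o(N)$ and $\operatorname{Var}\nu(t)\le C/(H\Lambda)$. The variances of $U^0(t)$ and $\bar U^0(t)$ are at most $C/H$. So for any $C_0,\delta_1>0$ there is a constant $B$ such that, except with probability $e^{-C_0N}$,

$$\int|\nu|+\int_{\text{not sparse}}|\bar U^0|\le\delta_1N,\qquad\int(|U^0|+|\bar U^0|)\le BN.\tag{15}$$

From now on assume (15), with $\delta_1\le1$, and assume $\mathcal M_n$.

*Step 3: the estimate is bounded in the interior.* Choose $\epsilon>0$ so that $g$ is supported in $(2\epsilon,1-2\epsilon)$, and put $B'=8(B+2)/\epsilon$. Suppose that $U((1-\epsilon)N)>B'$.

By (15) and Markov's inequality, there is a set of sparse $t\in[(1-\epsilon)N+w,N-w]$, of measure at least $\epsilon N/2$, on which

$$|\bar U^0(t)|+|\nu(t)|+1/N\le B'/2.$$

Since $\bar U(t)\ge U(t-w)>B'$, inequality (14) gives on this set

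$$U(t+w)\ge(1+c_1\Lambda^m/T)\,U(t-w)$$

for some $c_1>0$. Take logarithms and integrate in $t$, noting that $\Lambda^m\le T$. This yields $\log\{U(N)/B'\}\ge c_2\Lambda^m$ with $c_2>0$.

But (13) gives $|U|\le n^C$, a contradiction. The left end is treated in the same way. Thus $|U|\le B'$ on $[\epsilon N,(1-\epsilon)N]$.

*Step 4: conclusion.* Integrate (14) over the sparse points of $[2\epsilon N,(1-2\epsilon)N]$. Its first term contributes $O(T\Lambda^{-m}wB')=o(N)$. At the remaining points use $|\bar U^1|\le B'+|\bar U^0|$. With (15), we get

$$|\langle g,\bar U^1\rangle|\le\|g\|_\infty\delta_1N+o(N).$$

Applying $\mathsf A^k$ changes $g(\cdot/N)$ by $O(1/T)$, and $\int|U^1|\le(B+B')N$ over $[\epsilon N,(1-\epsilon)N]$. Hence $\langle g,U^1-\bar U^1\rangle=o(N)$. As $\delta_1$ and $C_0$ were arbitrary, the lemma follows. ∎

**End of the proof.** Take $g,\psi\in C_c^\infty(0,1)$ with $\psi\ge0$. Let $\mathcal E$ be the event that (13) holds and $|\langle g-\psi',U^1\rangle|\le\delta N$. By Lemma 8, $\mathcal M_n\setminus\mathcal E$ is negligible. Since $\langle\psi,V\rangle=-\langle\psi',U\rangle$,

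$$1_{\mathcal M_n\cap\mathcal E}\exp\langle g,U\rangle\le\exp\{\delta N+\langle g-\psi',U^0\rangle\}\,e\big(\psi(\cdot/N)V\big).$$

Condition on the large responses and tilt $\xi^0$ by $\langle g-\psi',U^0\rangle$. This linear form has coefficients $(g-\psi')(s_i/N)+o(1)$. We use (11) for the normalising factor. We use Lemma 7 under the tilted law, with $V^1$ as a nonrandom shift. The result is

$$\limsup\frac1N\log\mathbb E\big[1_{\mathcal M_n\cap\mathcal E}\exp\langle g,U\rangle\big]\le\delta+\frac12\int(g-\psi')^2-a\int\psi^q.$$

Let $\delta$ be small and $\psi$ close to $\psi_*$ in $H_0^1$. By (10), the right side is then arbitrarily close to

$$-\Gamma+\int gu_*+\frac12\int g^2.$$

The choice $g=0$, together with (i), proves (2).

Next replace $g$ by $\pm tg$ with $t$ small, and use Markov's inequality and (2). It follows that, given $\mathcal M_n$, the quantity $N^{-1}\langle g,U\rangle$ converges in probability to $\int gu_*$.

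A monotone function lies between its averages to the left and to the right of any point, and $u_*$ is continuous. So $U(N\cdot)\to u_*$ locally uniformly in $(0,1)$, in conditional probability. ∎

### 4.3 Proof of Theorem 2

We use a few large responses to draw a straight line. For even $m$ the two endpoint singularities of $K$ cancel along a lattice. This is an approximate version of the conditions of Strang and Fix (1973).

Let $M=\lceil C_1T^{1/(m+1)}\rceil$, $D=H/M$ and $t_j=jD$. Since $\varsigma=-1$,

$$\hat K(z)=(iz)^{-m-1}\{J(e^{iz}-e^{-iz})+\hat G(z)\}=O(|z|^{-m-2})\qquad\text{for }z\in2\pi\mathbb Z\setminus\{0\}.$$

The Fourier transform of $yK'(y)$ is $O(|z|^{-m})$, and $m\ge2$. Apply Poisson summation to $s\mapsto sK_H'(t-s)$, whose integral is 1. For $t\in[0,N]$ and large $n$,

$$D\sum_jt_jK_H'(t-t_j)=1+O(TM^{-m-1}+M^{-m})\ge\frac34,$$

provided $C_1$ is large. So masses $\alpha Dt_j/N$ at the points $t_j\in[-H,N+H]$ produce $V\ge3\alpha/4$ on $[0,N]$. We take $\alpha=C_2H^{m-1}\sqrt N$.

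For each such $t_j$, choose a design point $s_i$ within $C\rho^{-2}\log n$ of it. These points are distinct, since $D\to\infty$. Require each chosen $\xi_i$ to be within $1/n$ of the prescribed mass.

As $K'$ is Lipschitz, the displacements change $V$ by at most

$$C\alpha H^{m-1}\rho^{-2}\log n\le C\alpha\frac{\log n}{nh^2}=o(\alpha).$$

The errors in the masses also change $V$ by $o(\alpha)$.

The other observations contribute at most $CH^{m-1}$ times their largest absolute partial sum. By Kolmogorov's inequality this is at most $\alpha/4$ with probability at least $1/2$, provided $C_2$ is large. When all these requirements hold, $\mathcal M_n$ occurs.

There are $O(TM)$ chosen responses. Each must lie in an interval of length at least $1/n$, whose points are bounded in absolute value by

$$C\rho\alpha D\le C\sqrt n\,T\le Cn.$$

Each requirement thus has probability at least $\exp(-Cn^\beta)$. By independence,

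$$-\log\mathbb P(\mathcal M_n)\le CTMn^\beta\le Cn^\beta h^{-1-1/(m+1)}.\qquad∎$$
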